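# The Interpretability-Performance Trade-off of Classification Trees Is Exponentially Hard on Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision tree (DT) can be audited as long as it stays small, so DT learners must trade size against accuracy. Exact methods for this trade-off take exponential time. When a DT with $s$ leaves on $d$ Boolean features fits the data perfectly, that cost can be avoided: Ehrenfeucht and Haussler find a larger, accurate DT in time $d^{O(\log s)}$.

Our main contribution is to prove that a vanishing amount of noise removes this possibility. Assume the randomized Exponential Time Hypothesis and let $a,b,c>0$ satisfy $a+b+c<1$. Then no algorithm running in time $d^{s^a}$ can find a DT with $d^{s^b}$ leaves and accuracy 51%, even when some DT with $s$ leaves has error $s^{-c}$. Hence every algorithm that writes down a DT needs time $d^{s^{1/2-o(1)}}$. For outputs of quasi-polynomial size, enumerating all trees is essentially optimal.

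We also show that such outputs need time $2^{d^{1-o(1)}}$, which matches planning over all feature bounds. If very large trees are acceptable, a restricted planner competes with every polynomial-size DT in time $2^{\tilde O(\sqrt d)}$.

**Keywords:** Decision Trees, Supervised Learning, Interpretability, Hardness of Approximation

## 1 Introduction

Predictive models are increasingly used for decisions that someone must be able to justify. Neural networks and large ensembles are difficult to inspect, which has renewed interest in models that can be read directly [1]. DTs are the standard example, since each prediction follows from a sequence of tests on single features.

This benefit disappears when the tree has too many nodes. A user therefore wants to know the best accuracy available at each size, and wants a tree that comes close to it. Kohler, Akrour and Preux [2] study this question through Iterative Bounding Markov Decision Problems (IBMDPs) [3]. They show that, for classification, optimizing the trade-off reduces to solving a fully observable MDP. That MDP is exponentially large, so they turn to deep reinforcement learning (RL). It is natural to ask whether RL, or any other method, can approximate the trade-off much faster than exhaustive search.

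For noise-free labels there is a classical positive answer. If a DT with $s$ leaves is perfect, an accurate DT can be found in time $d^{O(\log s)}$ [4]. A trade-off, however, arises precisely when small trees make some mistakes. To our knowledge, no published lower bound excluded a similar quasi-polynomial algorithm in that case.

In this work we show that the exponent $\log s$ must become a power of $s$. This holds for every algorithm that outputs a tree, even if the tree only needs to beat random guessing by a small constant. Sections 2 and 3 review earlier work and fix notation. The rest is organized as follows.

**Section 4**: we build noisy classification tasks from constraint games that resist long lists of answers, and we construct such games of nearly linear size.

**Section 5**: we prove the main lower bound, which relates running time, tree size and noise.

**Section 6**: we give lower and upper bounds in terms of the number of features, and apply our results to explicit datasets.

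Proofs are collected in the Appendix.

## 2 Decision Trees and Their Computational Cost

### 2.1 Greedy and Optimal Approaches

CART [5] is fast but does not guarantee a good trade-off. Exact solvers use dynamic programming [6] or integer programming [7]. Finding an optimal tree is NP-hard [8], and finding a smallest consistent tree is W[2]-hard in the tree size [9]. These hardness results concern exact optimization, and leave room for algorithms that return larger trees.

### 2.2 Learning Without Noise

Hardness for learners that may enlarge the tree is proved in [10, 11, 12, 13]. In particular, Koch, Strassle and Tan [12] obtain a time lower bound $d^{\tilde\Omega(\log\log s)}$ under the hypothesis we use. Vardi [14] proves lower bounds for arbitrary output models under lattice assumptions.

In the noise-free setting, no lower bound for trees of unrestricted size can exceed the $d^{O(\log s)}$ of [4].

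### 2.3 Learning With Noise

Under the uniform distribution, DTs can be learned with queries in almost polynomial time despite noise [15]. Under arbitrary distributions, noisy conjunctions can be learned in time $2^{\tilde O(\sqrt d)}$ [16] and even $2^{\tilde O(d^{1/3})}$ [17], but the outputs are not DTs.

It is NP-hard to weakly learn a noisy conjunction by a conjunction [18], by a CNF of constant width [19], or by a halfspace [20]. None of these results covers large trees.

## 3 Preliminaries

### 3.1 Noisy Classification Tasks

A task is a distribution $\mu$ on examples $(x,y)\in\{0,1\}^d\times\{0,1\}$. A dataset is identified with its empirical distribution. The error of a classifier $h$ is $\Pr[h(x)\ne y]$, and its accuracy is one minus its error. We make no assumption on where errors occur. Lower bounds for Boolean features also apply to numerical features with threshold tests.

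The size $|T|$ of a DT is its number of leaves, and $\mathrm{opt}_s$ is the least error of a DT of size at most $s$. A conjunction of $s-1$ literals is a DT of size $s$. A DT of size $S$ can be written as a DNF with at most $S$ terms.

There are at most $(8d)^S$ DTs of size at most $S$. By Hoeffding's inequality, with probability $0.99$ a sample of $N$ examples estimates all their errors to within

$$O\big(\sqrt{S\log d/N}\big). \tag{1}$$

In particular, enumeration attains error $\mathrm{opt}_s+\varepsilon$ with size $s$ in time $d^{O(s)}$, for constant $\varepsilon$.

**Learners.** An $(\eta,\varepsilon)$-learner receives $d$, $s$ and independent examples from $\mu$. Whenever some conjunction of fewer than $s$ literals has error at most $\eta$, it returns a classifier of accuracy at least $1/2+\varepsilon$ with probability at least $2/3$. This is much weaker than approximating $\mathrm{opt}_s$.

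**Output size.** A learner has output size $S$ if it always returns a circuit whose function has a DNF with at most $S$ terms. This covers DTs of size $S$, including those represented implicitly by a neural policy. A learner that writes its tree explicitly has output size at most its running time.

### 3.2 Planning over Feature Bounds

For Boolean features, a state $o$ of the Observation-IBMDP (OIBMDP) of [2] is a subcube of $\{0,1\}^d$. An action either predicts a label or tests a feature, and a deterministic policy defines a DT. The reward in [2] charges for depth, while the experiments there compare node counts.

We charge $\lambda$ per leaf. The minimum of $\mathrm{err}(T)+\lambda|T|$ is then the value at the full cube of the recursion

$$V(o)=\min\Big\{\lambda+\min_{\hat y}\Pr[x\in o,\ y\ne\hat y],\ \ \min_i\big(V(o_{x_i=0})+V(o_{x_i=1})\big)\Big\}, \tag{2}$$

where $i$ ranges over untested features. Solving (2) on a dataset takes time $2^{O(d)}\mathrm{poly}(N)$.

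### 3.3 Complexity Assumptions

By ETH we mean the randomized Exponential Time Hypothesis. It implies that no bounded-error algorithm decides satisfiability of 3-CNF formulas with $n$ clauses in time $2^{o(n)}$ [21].

A probabilistically checkable proof (PCP) for a formula is a list of checks, each reading at most $r$ symbols of a proof over an alphabet $\Sigma$. If the formula is satisfiable, some proof passes every check. Otherwise every proof passes at most a fraction $\rho$ of them. We use the following polynomial-time constructions for 3-CNF formulas with $n$ clauses.

**Fact 1** (Dinur [22], building on [23]). There are a constant $\gamma>0$ and a reduction to 3-CNF formulas of size $n\,\mathrm{polylog}\,n$ that preserves satisfiability. If the input is unsatisfiable, every assignment violates at least a fraction $\gamma$ of the output clauses.

**Fact 2** (Moshkovitz and Raz [24]). For some constant $\beta_0>0$, there is a PCP with $n^{1+o(1)}$ checks, $r=O(1)$, $|\Sigma|=n^{o(1)}$ and $\rho=2^{-\Omega((\log n)^{\beta_0})}$.

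**Fact 3** (Dinur, Harsha and Kindler [25]). There is a PCP with $n^{O(1)}$ checks, $r=(\log\log n)^{O(1)}$, $|\Sigma|\le n^{O(1)}$ and $\rho=n^{-\Omega(1)}$.

Our main theorem needs only Fact 1.

## 4 Hard Classification Tasks from Constraint Games

### 4.1 Games and Lists

A *game* has a set of variables $U$, an alphabet $\Sigma$, weights $w_u\ge0$ with $\sum_u w_u\le1$, and $L$ checks. Check $e$ has a scope, which is a subset of $U$, and a set $A_e$ of accepted assignments to that scope. We view an assignment as a set of pairs $(u,\sigma)$. The game is *satisfiable* if one assignment to $U$ passes all checks.

A *list system* is a set $\Lambda\subseteq U\times\Sigma$. Its weight is $w(\Lambda)=\sum_{(u,\sigma)\in\Lambda}w_u$. It *covers* check $e$ if $\alpha\subseteq\Lambda$ for some $\alpha\in A_e$. The game is *$(g,\varepsilon)$-sound* if every list system of weight at most $g$ covers at most $\varepsilon L$ checks. Satisfaction by lists is also the theme of the combinatorial PCP of Barto and Kozik [26].

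### 4.2 The Task of a Game

Given a game and $\eta\in(0,1)$, we define a task as follows.

**Features.** There is one feature $x_{e,\alpha}$ for every check $e$ and every $\alpha\in A_e$.

**Noise.** Each pair $(u,\sigma)$ is *deleted* independently with probability $\eta w_u$. We set $x_{e,\alpha}=1$ exactly when no pair of $\alpha$ is deleted.

**Label.** The label $y$ is an independent uniform bit. If $y=0$, we also pick a uniformly random check and set all its features to $0$.

To be confident that $y=1$, a tree must see a feature equal to $1$ in many checks. A satisfying assignment does so using one pair per variable, and these pairs usually all survive. Without such an assignment, the tree must rely on many more pairs. Any single path that does this is exponentially unlikely, so exponentially many paths are needed.

**Proposition 1.** *If the game is satisfiable, a conjunction of $L$ features has error at most $\eta$. If the game is $(g,\varepsilon)$-sound, every DNF with at most $S$ terms has accuracy at most*

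$$\frac12+\frac{\varepsilon+Se^{-\eta g}}2 .$$

Charging for each pair used is familiar from reductions to red-blue set cover and monotone satisfying assignment [27, 28]. Here the independent deletions turn that additive charge into the logarithm of the tree size.

### 4.3 Games of Nearly Linear Size

The number of checks determines the size of the good tree, and $g$ determines the lower bound. We therefore need games with few checks and large $g$.

**Proposition 2.** *Fix an integer $D\ge2$ and constants $C>0$ and $\varepsilon\in(0,1)$. Given a 3-CNF formula with $n$ clauses and an integer $1\le g\le n^C$, a randomized algorithm explicitly builds, in time $\exp(n^{1/D}\mathrm{polylog}\,n)$, a game with at most $g\,n\,\mathrm{polylog}\,n$ checks. If the formula is satisfiable, so is the game. Otherwise the game is $(g,\varepsilon)$-sound with probability at least $1-e^{-n}$.*

The lists may be much longer than the number of variables, so the usual method of picking a random element from each list does not suffice. We instead identify list elements through their values on a small random subgrid. This idea comes from the list decoding of tensor codes by Gopalan, Guruswami and Raghavendra [29].

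## 5 The Cost of Approximating the Trade-off

### 5.1 Time, Size and Noise

We can now state our main result.

**Theorem 1.** *Assume ETH. Let $\varepsilon\in(0,1/2)$ and $a,b,c>0$ be constants with $a+b+c<1$. There is no $(s^{-c},\varepsilon)$-learner with running time $d^{O(s^a)}$ and output size $d^{O(s^b)}$.*

Three choices of parameters are of particular interest.

- **Trees of any size.** Take $a=b$ close to $1/2$. Every learner that writes down a DT needs time $d^{s^{1/2-o(1)}}$, compared with $d^{O(\log s)}$ without noise.
- **Trees of moderate size.** Take $a$ close to $1$. For output size $d^{s^{o(1)}}$, which includes the size produced by [4], the time must be $d^{s^{1-o(1)}}$. Enumeration is thus essentially optimal.
- **Very little noise.** For every $c<1$, noise $s^{-c}$ already forces the exponent of $d$ to be a power of $s$.

The hard tasks have $\log d=\Theta(s^\delta)$ for a small constant $\delta$. Section 6 treats the case where $d$ and $s$ are comparable.

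### 5.2 Tightness for Small Trees

As $b\to0$, the condition $a+c<1$ cannot be relaxed. This follows by combining standard ideas of [30] and [31].

**Proposition 3.** *If a conjunction of $s\le d$ literals has error at most $\eta\le1/100$, then a conjunction of $O(s)$ literals with error at most $1/10$ can be found, with probability at least $2/3$, in time $d^{O(1+\eta s)}$.*

### 5.3 Ensembles Do Not Pay This Cost

The difficulty of our tasks comes from asking for a single tree.

**Proposition 4.** *Theorem 1 remains true if the learner is also given a forest of fewer than $s$ trees of constant depth whose unanimous vote has error at most $1/s$.*

Distilling a known, accurate ensemble into one DT is therefore subject to the same bound, even when a small, accurate DT exists.

## 6 Tasks with Few Features

### 6.1 Planning over All Feature Bounds Is Nearly Optimal

**Theorem 2.** *There are constants $\beta,C>0$ such that the following hold for all constants $\eta,\varepsilon,\delta\in(0,1/2)$, already for $s=d+1$.*

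1. *An $(\eta,\varepsilon)$-learner with output size $\exp(2^{(\log d)^\beta})$ cannot run in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. Under ETH it cannot run in time $2^{d^{1-\delta}}$.*
2. *Under ETH, no $(\eta,\varepsilon)$-learner has both running time and output size at most $\exp(d^{1/(\log\log d)^C})$.*

### 6.2 Faster Planning with Larger Trees

The size restriction in the first part is needed. We show this by pruning the OIBMDP. Whenever some feature is almost constant in the current state, the agent is forced to test it. It may choose its own test only when no such feature remains. Forced tests rarely give the unlikely answer, and a small tree rarely makes many of the other tests on one path. Similar separations of rare and frequent features appear in [32, 17].

**Theorem 3.** *Let $1\le m<d/2$, $s\ge2$ and $\varepsilon\in(0,1/2)$. For every task, planning in a pruned OIBMDP built from random examples returns, with probability at least $2/3$, a DT of error at most $\mathrm{opt}_s+\varepsilon$. Its size is $s\cdot d^{O(m+\log(1/\varepsilon))}$, and the running time is*

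$$d^{\,O(m+(d/m)\log(s/\varepsilon))}.$$

When $s$ and $1/\varepsilon$ are polynomial in $d$, choosing $m\approx\sqrt d$ gives time and size $2^{\tilde O(\sqrt d)}$. Table 1 summarizes the bounds.

| Regime | Output tree | Time lower bound (ETH) | Time upper bound |
|---|---|---|---|
| General $s$ | size $d^{s^{o(1)}}$ | $d^{s^{1-o(1)}}$ | $d^{O(s)}$ |
| General $s$ | any, explicit | $d^{s^{1/2-o(1)}}$ | $d^{O(s)}$ |
| $s=d+1$ | quasi-polynomial size | $2^{d^{1-o(1)}}$ | $2^{O(d)}$ |
| $s=d+1$ | any, explicit | $\exp(d^{1/\mathrm{polyloglog}\,d})$ | $2^{\tilde O(\sqrt d)}$ |

*Table 1: time needed to reach error $\mathrm{opt}_s+\varepsilon$ for a constant $\varepsilon<1/2$.*

### 6.3 Explicit Datasets

On a dataset of $N$ examples, a tree with $N$ leaves attains the best possible accuracy by memorization. It is hard to tell whether anything substantially smaller is useful.

**Corollary 1.** *Assume ETH and fix $\varepsilon,\delta\in(0,1/4)$. Given a dataset of $N$ examples and an integer $s\le N^\delta$, consider distinguishing the following cases:*

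- *some DT of size at most $s$ has accuracy at least $1-\varepsilon$;*
- *every DT of size at most $N^{1-\delta}$ has accuracy at most $1/2+\varepsilon$.*

*This can be done neither in time $\mathrm{poly}(N)\,d^{s^{1-\delta}}$ nor in time $\mathrm{poly}(N)\,2^{d^{1-\delta}}$.*

## 7 Future work

### 7.1 Beyond small trees

Our bounds are nearly tight for outputs of moderate size, but not for unrestricted ones. In that case the best exponent of $d$ lies between $s^{1/2-o(1)}$ and $O(s)$, and we do not know whether the whole plane $a+b+c=1$ is attainable. When $s=d+1$, a lower bound $\exp(d^{\Omega(1)})$ remains open. Our proof would give it under ETH and the sliding scale conjecture [33].

### 7.2 Beyond tree size

We measure interpretability by the number of leaves. Our lower bounds do not address rewards that charge only for depth. By Proposition 4, our tasks are also easy for forests, so a comparable result for ensembles would need a different construction.

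## 8 Conclusion

We studied whether the size-accuracy trade-off of classification trees can be approximated much faster than by exhaustive search. Under ETH, and for outputs of up to quasi-polynomial size, it cannot. This holds even when the best small tree is almost perfect and only 51% accuracy is required. Allowing arbitrary trees still leaves a cost exponential in a power of $s$. Guarantees for greedy, mathematical programming or RL methods that beat these bounds must therefore use assumptions on the data beyond the existence of a good small tree.

## A Proofs

Throughout, $n$ is sufficiently large. We may pad a task with features that are always $0$, which does not affect Proposition 1. Rational probabilities are sampled by rejection, with a cutoff that has negligible probability of being reached.

### A.1 Proposition 1: from lists to tree size

Suppose the assignment $\pi$ satisfies the game, and let $\pi_e$ be its restriction to the scope of $e$. Consider the conjunction $\bigwedge_e x_{e,\pi_e}$. When $y=0$, one of its features is set to $0$, so it is correct. When $y=1$, it errs only if some pair $(u,\pi(u))$ is deleted. This has probability at most $\sum_u\eta w_u\le\eta$.

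Now suppose the game is $(g,\varepsilon)$-sound. Let $x^1$ be the feature vector after the deletions. Let $E$ be an independent uniform check, and obtain $x^0$ from $x^1$ by setting the features of $E$ to $0$. The accuracy of any classifier $h$ is

$$\frac12+\frac{\Pr[h(x^1)=1]-\Pr[h(x^0)=1]}2\ \le\ \frac12+\frac{\Pr[h(x^1)=1,\ h(x^0)=0]}2 .$$

Let $h$ be a DNF with at most $S$ terms. For a term $\tau$, let $\Lambda_\tau$ be the union of all $\alpha$ such that some $x_{e,\alpha}$ occurs unnegated in $\tau$. Call $\tau$ *heavy* if $w(\Lambda_\tau)>g$.

If $x^1$ satisfies $\tau$, no pair of $\Lambda_\tau$ was deleted. Hence

$$\Pr[\tau(x^1)=1]\le\prod_{(u,\sigma)\in\Lambda_\tau}(1-\eta w_u)\le e^{-\eta w(\Lambda_\tau)}.$$

So $x^1$ satisfies a heavy term with probability at most $Se^{-\eta g}$.

Next fix an $x^1$ that satisfies a term $\tau$ that is not heavy. Every check with an unnegated feature in $\tau$ is covered by $\Lambda_\tau$, so there are at most $\varepsilon L$ such checks. If $E$ is not one of them, $x^0$ also satisfies $\tau$, because setting features to $0$ cannot falsify a negated literal. Thus $h(x^0)=0$ with conditional probability at most $\varepsilon$. Adding the two bounds proves the claim. $\square$

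### A.2 Proposition 2: a game on a grid

Apply Fact 1 to obtain a formula $\psi$. After adding unused variables, it has $n'$ variables with $n\le n'\le n\,\mathrm{polylog}\,n$. Let $h=\lceil n'^{1/D}\rceil$ and choose a prime $q\in[2h,4h]$. Place the variables of $\psi$ at distinct points of $\{0,\dots,h-1\}^D\subseteq\mathbb F_q^D$.

**Variables.** The game variables are the $Dq^{D-1}$ axis-parallel lines of $\mathbb F_q^D$, each of weight $1/|U|$. The alphabet consists of the $q^h$ univariate polynomials of degree less than $h$. A symbol assigned to a line is read as a function of the varying coordinate. Two distinct symbols agree on at most half of $\mathbb F_q$.

A list system of weight at most $g$ has at most $B=g|U|$ pairs. Set

$$t=\lceil\log_2(4B^2/\varepsilon)\rceil,\qquad k=\Big\lceil\frac{t^D\ln q+\ln(4/\varepsilon)}\gamma\Big\rceil .$$

Both are polylogarithmic in $n$.

**A random check.** Draw $t$ independent uniform elements of $\mathbb F_q$, and let $I$ be the set of their values. Independently draw $k$ uniform clauses of $\psi$, with replacement. Let $J$ consist of $I$ and all coordinates of all variables in these clauses, so $|J|\le t+3kD$.

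The scope consists of the axis-parallel lines that meet $J^D$. An assignment to these lines is accepted if both conditions below hold:

1. At each point of $J^D$, the $D$ lines through it give the same value.
2. The resulting values at the variables of the $k$ clauses lie in $\{0,1\}$ and satisfy those clauses.

The game consists of

$$L=\Big\lceil\frac6\varepsilon\big(B\ln(|U||\Sigma|+1)+n\big)\Big\rceil$$

independent random checks.

**Size.** We have $B\ln(|U||\Sigma|+1)=O(gq^D\log q)$ and $q^D\le8^Dn'$. Hence $L\le g\,n\,\mathrm{polylog}\,n$. A scope has $D|J|^{D-1}$ lines, so its assignments can be enumerated in time $\exp(n^{1/D}\mathrm{polylog}\,n)$.

**Satisfiable formulas.** By interpolation, a satisfying assignment of $\psi$ extends to a polynomial on $\mathbb F_q^D$ of degree less than $h$ in each coordinate. Its restrictions to the lines pass every check.

**Unsatisfiable formulas.** Fix a list system $\Lambda$ with at most $B$ pairs. We first show that it covers a random check with probability at most $\varepsilon/2$.

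Call $I$ *separating* if any two distinct symbols listed for the same line differ somewhere on $I$. By a union bound, $I$ fails to be separating with probability at most $B^22^{-t}\le\varepsilon/4$. Fix a separating $I$.

For each function $f_0:I^D\to\mathbb F_q$, define functions

$$f_j:\mathbb F_q^{\,j}\times I^{D-j}\to\mathbb F_q,\qquad j=1,\dots,D,$$

as follows. The domain of $f_j$ is a disjoint union of lines in direction $j$. On each such line, $f_{j-1}$ is defined at the points whose $j$-th coordinate lies in $I$. At most one symbol listed for that line agrees with these values. If there is one, let $f_j$ equal it along the line. Otherwise let $f_j$ be zero there.

Reading nonzero values as true, $f_D$ gives an assignment to $\psi$. This assignment depends only on $\Lambda$, $I$ and $f_0$, and not on the sampled clauses.

Suppose $\Lambda$ covers the check through an accepted assignment $\alpha$. Let $f:J^D\to\mathbb F_q$ be the function defined by $\alpha$, and take $f_0=f|_{I^D}$. We claim that $f_j=f$ on $J^j\times I^{D-j}$ for every $j$.

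This holds for $j=0$. For the induction step, take $z\in J^j\times I^{D-j}$ and the line through $z$ in direction $j$. This line is in the scope, and its symbol under $\alpha$ is listed in $\Lambda$. Its points with $j$-th coordinate in $I$ belong to $J^{j-1}\times I^{D-j+1}$. At those points the symbol agrees with $f$, and hence with $f_{j-1}$. It is therefore the symbol used to define $f_j$, which gives $f_j(z)=f(z)$.

It follows that $f_D$ satisfies all $k$ sampled clauses. There are at most $q^{t^D}$ choices of $f_0$. By Fact 1, the probability that any of them yields an assignment satisfying all $k$ clauses is at most

$$q^{t^D}(1-\gamma)^k\le\varepsilon/4 .$$

So $\Lambda$ covers a random check with probability at most $\varepsilon/2$.

By the Chernoff bound, $\Lambda$ covers more than $\varepsilon L$ checks with probability at most $e^{-\varepsilon L/6}$. There are at most $(|U||\Sigma|+1)^B$ list systems with at most $B$ pairs. A union bound and the choice of $L$ give failure probability at most $e^{-n}$. $\square$

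### A.3 Theorem 1: the main lower bound

Suppose such a learner exists. Given a formula with $n$ clauses, set

$$\delta=\frac{1-a-b-c}5,\qquad s=\lceil n^{1/(a+2\delta)}\rceil,\qquad g=\lceil s^{b+c+2\delta}\rceil,\qquad D=\lceil2/\delta\rceil .$$

Apply Proposition 2 with soundness parameter $\varepsilon/4$. The number of checks satisfies

$$L\le s^{a+b+c+4\delta}\,\mathrm{polylog}\,s=s^{1-\delta}\,\mathrm{polylog}\,s<s .$$

Form the task of this game with a rational $\eta\in[s^{-c}/2,\,s^{-c}]$. Since $n^{1/D}\le s^{\delta/2}$, we can pad it to $d=2^{\lceil s^\delta\rceil}$ features. An example can be drawn in time $\mathrm{poly}(d)$.

If the formula is satisfiable, Proposition 1 gives a conjunction of fewer than $s$ literals with error at most $s^{-c}$. The learner then reaches accuracy $1/2+\varepsilon$ with probability at least $2/3$.

If the formula is unsatisfiable, the game is $(g,\varepsilon/4)$-sound except with probability $e^{-n}$. The output size $S$ satisfies $\ln S=O(s^{b+\delta})$, whereas $\eta g\ge s^{b+2\delta}/2$. Thus $Se^{-\eta g}=o(1)$. By Proposition 1, every possible output has accuracy at most $1/2+\varepsilon/4$.

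Run the learner and estimate the accuracy of its output to within $\varepsilon/4$ on fresh examples. Accept if the estimate exceeds $1/2+\varepsilon/2$. After a constant number of repetitions, this decides satisfiability with bounded error in time

$$d^{O(s^a)}=\exp\big(O(s^{a+\delta})\big)=2^{o(n)},$$

contradicting ETH. $\square$

### A.4 Proposition 3: a matching algorithm

Let $\mu'$ be $\mu$ conditioned on the promised conjunction being correct. Consider a sample of size $M=O(s\log d)$ from $\mu'$, and keep the literals that hold on all its positive examples. At most $s$ of them together exclude all negative examples. Greedy selection of at most $5s$ such literals therefore leaves at most a fraction $e^{-5}$ of the negative examples.

By (1), for a large enough constant in $M$, the resulting conjunction has error at most $1/50$ on $\mu'$ with probability at least $0.99$. Its error on $\mu$ is then at most $3/100$.

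A sample of size $M$ from $\mu$ contains no error of the promised conjunction with probability at least $(1-\eta)^M=d^{-O(\eta s)}$. Conditioned on this event, it is a sample from $\mu'$. Repeat the procedure $d^{O(1+\eta s)}$ times and return the best candidate on a fresh sample of size $O(s\log d)$. Another application of (1) bounds its error by $1/10$. $\square$

### A.5 Proposition 4: an accurate forest

Take the game from Section A.3. If some check accepts nothing, the formula is unsatisfiable and the reduction can stop. Otherwise choose any $\alpha_e\in A_e$ for each $e$.

Let $K=\lceil2/c\rceil$ and replace $\Sigma$ by $\Sigma\times\{1,\dots,K\}$. Replace each accepted assignment $\alpha$ by $K$ copies $\alpha^1,\dots,\alpha^K$, where $\alpha^j$ attaches the index $j$ to every symbol. Satisfiability is preserved. So is soundness, because erasing the indices of a list system does not increase its weight or lose any covered check. The proof of Theorem 1 thus applies to the new game.

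For each $e$, take the depth-$K$ tree computing $\bigvee_jx_{e,\alpha_e^j}$. Predict $1$ when all $L$ trees output $1$. This is always correct when $y=0$.

When $y=1$, the $K$ features of one tree are independent, and each is $0$ with probability at most $\eta$. The error is therefore at most $L\eta^K\le1/s$. The reduction can write down this forest and give it to the learner. $\square$

### A.6 Theorem 2: games from low-error PCPs

View a PCP as a game whose variables are the proof positions, with

$$w_u=\tfrac1r\Pr_e[u\text{ is read by }e].$$

These weights sum to at most $1$. We claim that, for an unsatisfiable formula, this game is $(g,(r+1)/g)$-sound with $g=\rho^{-1/(2r+1)}$.

Let $w(\Lambda)\le g$. The total length of the lists at the positions read by a random check has mean at most $rg$. By Markov's inequality, it exceeds $g^2$ for at most a fraction $r/g$ of the checks.

Choose a proof by drawing one symbol uniformly and independently from each nonempty list, and filling the other positions arbitrarily. Each remaining covered check passes with probability at least $g^{-2r}$. These checks therefore form a fraction at most $\rho g^{2r}=1/g$, proving the claim.

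Form the task of this game with the given constant $\eta$, which we may lower to a rational. It has at most $L|\Sigma|^r$ features. We pad it so that $d\ge\max(L,n)$ and set $s=d+1$. A satisfiable formula then meets the learner's promise. For an unsatisfiable formula, Proposition 1 bounds the accuracy by $1/2+o(1)$ whenever $r=o(g)$ and $\ln S=o(g)$. In that case a learner decides satisfiability as in Section A.3.

**Part 1.** Fact 2 gives $d=n^{1+o(1)}$ and $g=2^{\Omega((\log n)^{\beta_0})}$. With $\beta=\beta_0/2$, we have $2^{(\log d)^\beta}=o(g)$. A polynomial-time learner would imply $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. Running time $2^{d^{1-\delta}}=2^{o(n)}$ would contradict ETH.

**Part 2.** Use Fact 3 with the query bound $r=\lceil(\log\log n)^{C_0}\rceil$, for a suitable constant $C_0$. Pad to $d=n^{\Theta(r)}$. Then $g=n^{\Omega(1/r)}$, and for $C=2C_0+1$,

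$$d^{1/(\log\log d)^C}=n^{o(1/r)}.$$

This quantity is both $o(g)$ and $o(n)$. Also $r=o(g)$, and building the task takes time $n^{O(r)}=2^{o(n)}$. The learner would again contradict ETH. $\square$

### A.7 Theorem 3: planning in a pruned OIBMDP

We prove error at most $\mathrm{opt}_s+5\varepsilon$; rescaling $\varepsilon$ gives the statement. Set

$$p=\frac md,\qquad k_1=\Big\lceil2em+\log_2\frac1\varepsilon\Big\rceil,\qquad k_2=\Big\lceil\frac{\ln(2s/\varepsilon)}p\Big\rceil,\qquad S_0=2s(d+1)^{k_1}.$$

Draw $N=O(S_0\log d/\varepsilon^3)$ examples. Until the last paragraph, probabilities refer to this sample.

**The planner.** In a state of positive mass, call an untested feature *lopsided* if one of its values has conditional probability at most $p$. That value is *rare*. The agent may always predict a label. If a lopsided feature exists, the only permitted test is the first such feature, and we call this test *forced*. Otherwise any untested feature may be tested, and we call the test *free*.

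The agent must predict after $k_1$ rare answers, after $k_2$ free tests, or in a state of zero mass. We solve (2) over the permitted histories, with $\lambda=\varepsilon/S_0$.

A history is determined by its length, the set of features that gave rare answers, and the sequence of free tests with their answers. There are at most $(d+1)^{k_1+1}(2d+1)^{k_2}$ histories. This gives the claimed running time.

**A permitted tree.** Let $T^*$ have size at most $s$ and true error $\mathrm{opt}_s$. For a state $o$, follow $T^*$ from its root for as long as the tested features are fixed by $o$. Call the node reached $v(o)$.

Define a permitted tree $T'$ as follows. If $v(o)$ is a leaf, predict its label. Otherwise, predict $0$ if a prediction is required. In the remaining case, perform the forced test if there is one, and otherwise test the feature at $v(o)$.

A leaf $o$ of $T'$ is determined by $v(o)$ and the set of features that gave rare answers. Indeed, that set determines the answer to each forced test, and the answer to each free test is the direction leading toward $v(o)$ in $T^*$. Since $T^*$ has fewer than $2s$ nodes, $|T'|\le S_0$.

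**Its error.** On the sample, $T'$ can differ from $T^*$ only when one of the two budgets is exhausted. Each of the at most $d$ steps gives a rare answer with conditional probability at most $p$. The first budget is thus exhausted with probability at most

$$\binom d{k_1}p^{k_1}\le(em/k_1)^{k_1}\le\varepsilon .$$

Now consider the states $o$ of $T'$ reached immediately after the $k_2$-th free test. Let $\phi(o)$ be the product of the conditional probabilities of the answers to the forced tests leading to $o$. Each answer to a free test has conditional probability at most $1-p$. Hence $o$ has mass at most $(1-p)^{k_2}\phi(o)$.

For a fixed node $v$ of $T^*$, the values $\phi(o)$ of these states with $v(o)=v$ sum to at most $1$. To see this, walk down $T'$, drawing answers to forced tests from their conditional probabilities. Answer each free test in the direction of $v$, and stop if there is no such direction. The walk visits each of these states with probability $\phi(o)$, and it visits at most one of them.

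Summing over $v$, the second budget is exhausted with probability at most $2s(1-p)^{k_2}\le\varepsilon$. So the empirical error of $T'$ exceeds that of $T^*$ by at most $2\varepsilon$.

**The output.** Let $T$ be the tree found by the planner. Comparing it with $T'$ gives

$$\widehat{\mathrm{err}}(T)+\lambda|T|\le\widehat{\mathrm{err}}(T^*)+3\varepsilon .$$

Comparing it with a single leaf gives $\lambda|T|\le1/2+\lambda$, so $|T|\le S_0/\varepsilon$. By (1), with probability $0.99$ all trees of at most this size have true and empirical errors within $\varepsilon$ of each other. The true error of $T$ is then at most $\mathrm{opt}_s+5\varepsilon$. $\square$

### A.8 Corollary 1: from distributions to datasets

For the first time bound, use the tasks of Section A.3 with $a=1-\delta$ and $b=c=\delta/3$, where $\delta$ is the constant of the corollary. For the second, use the tasks of Section A.6, Part 1, with $\eta\le\varepsilon/2$. In both cases $s\le d+1$.

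Draw $N=(d+1)^{\lceil1/\delta\rceil}$ examples, so that $s\le N^\delta$. The size $N^{1-\delta}$ is polynomial in $d$ and lies within the output sizes excluded in those sections. By (1), with probability $0.99$ the empirical and true accuracies of all DTs of at most this size differ by $o(1)$.

A satisfiable formula therefore yields the first case, and an unsatisfiable formula yields the second, each with probability at least $0.98$. Either stated running time is $2^{o(n)}$ on the corresponding datasets, contradicting ETH. $\square$
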